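# Exact Stabilizability Conditions under an Unknown Time-Varying Distributed Input Delay for Linear Plants without Exponentially Unstable Poles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a linear plant can be stabilized through a distributed input delay whose length is an unknown measurable function of time with values in $[r_1,r_2]$. The plant is assumed to have no state delay and no pole in the open right half-plane. Jordan blocks, several inputs and any integrable matrix kernel are allowed. A Hautus-type test is shown to be necessary and sufficient for uniform exponential stabilization. When it holds, a sampled nonlinear feedback stabilizes the plant with finite $L^2$ gain. When it fails, uniform exponential stabilization is impossible even if the whole delay function is known in advance. We solve the test for two families of scalar kernels, acting on a stabilizable pair with no undelayed input. For a constant kernel and one input, if the largest undamped frequency $\omega$ satisfies $0<\omega r_1\le\pi$, the exact condition is $\omega r_2<\pi+2\arccos\big(1-\sin(\omega r_1/2)\big)$. For a continuous, nonnegative, nonincreasing kernel that is not constant on $[0,r_1]$, there is no restriction on $r_2$. Finally, we show that every static linear gain can fail although the test holds, and that the assumption on the poles cannot be removed.

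## 1. Introduction

A distributed input delay makes a plant respond to a weighted integral of its recent commands. Feng, Nguang & Perruquetti (2019) consider the case where the length $r(t)$ of the integration window is unknown, bounded and merely measurable. Using a Krasovskii functional, they obtain matrix inequalities that are sufficient for a gain $u=Kx$ to be stabilizing and dissipative. If these inequalities are infeasible, the cause may lie in the functional, in the controller structure, or in the plant. This leads to the question studied here: *which plants can be stabilized through such a window by any controller at all?*

For a known constant window, the answer is the test of Hautus (1970), as extended to delays by Olbrot (1978) and Artstein (1982). For plants without exponentially unstable poles, low-gain designs are available for known time-varying pointwise delays (Zhou, Lin & Duan, 2012) and for infinite kernels (Xu, Liu & Feng, 2019). The low-gain design closest to our setting is that of Zhou, Gao, Lin & Duan (2012), which covers distributed input delays with a time-varying window when the poles are imaginary. Unknown constant distributed delays are treated adaptively by Zhu, Krstic & Su (2020). Zhang, Fridman & Wang (2026) handle unknown constant pointwise delays for nilpotent plants, and unknown fast-varying measurement delays for a single integrator. Exact conditions for time-varying windows are known in the stability analysis of positive systems (Briat, 2018). We know of no necessary and sufficient condition for stabilizability under an unknown time-varying window, even for the harmonic oscillator.

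This paper gives such a condition for plants with no state delay and no pole in the open right half-plane. Its contributions are these:

- Robust stabilization is possible exactly when no window, or weak limit of windows, disconnects a bounded solution of the adjoint equation from the input. Knowing the window in advance does not enlarge the class of uniformly exponentially stabilizable plants.
- For a constant kernel and one input, the test becomes a comparison of two moving integrals. It has a closed form when $r_1$ is shorter than the shortest undamped period. For the decreasing kernels of Theorem 3, every stabilizable pair passes the test.
- An oscillator can pass the test although no gain $u=Kx$ stabilizes it. On the other hand, for every state matrix with an exponentially unstable eigenvalue there is a kernel for which advance knowledge of the window does matter.

Section 2 formulates the problem and the test. Section 3 presents the three theorems, and Section 4 the two examples. Auxiliary lemmas and the proof of Theorem 1 are in the appendices.

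**Notation**

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathbf 1_E$ for the indicator of $E$. For real $f$, $f_\pm=\max\{\pm f,0\}$. The space $C_c^\infty$ consists of smooth functions with compact support. Positive constants $C$ may change from line to line.

## 2. Problem formulation

Fix $0\le r_1\le r_2$ with $r_2>0$. A *window* is a measurable function $r:\mathbb R\to[r_1,r_2]$, and $\mathcal R$ is the set of windows. Given $B_1\in\mathbb R^{n\times p}$ and $G\in L^1([0,r_2];\mathbb R^{n\times p})$, consider

$$
\dot x(t)=Ax(t)+(\mathcal B_ru)(t)+w(t),\qquad
(\mathcal B_ru)(t)=B_1u(t)+\int_0^{r(t)}G(s)u(t-s)\,ds. \tag{1}
$$

Here $x(0)=x_0$, $u(t)=0$ for $t<0$, and the disturbance $w$ is locally integrable. We write $\mathcal B_\varrho$ when $r\equiv\varrho$, and set $\beta=|B_1|+\|G\|_1$.

**Assumption 1.** Every eigenvalue of $A$ has nonpositive real part.

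**Remark 1.** System (1) is the plant of Feng et al. (2019) with zero state kernel and input kernel $\widetilde B_2(\tau)=G(-\tau)$. A nonzero initial input history can be absorbed into $w$.

To speak about all controllers at once, fix $x_0$ and let $w=0$. A *strategy* assigns a locally bounded input to each window, in such a way that windows agreeing on $[0,t]$ receive inputs agreeing on $[0,t]$ (both almost everywhere). Every well-posed deterministic causal controller with locally bounded output defines a strategy. The controller may be nonlinear, dynamic or time-varying, and it may measure $r(t)$.

### 2.1. Hidden modes

A *neutral mode* is a nonzero real solution of $\dot\psi=-A^\top\psi$ that is bounded on $\mathbb R$. It is a trigonometric polynomial, possibly with several incommensurate frequencies. In particular it is *recurrent*: there are arbitrarily large $\tau$ for which $\|\psi(\cdot+\tau)-\psi\|_\infty$ is arbitrarily small. When $w=0$,

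$$
\frac{d}{dt}\,\psi^\top x=\psi^\top\mathcal B_ru. \tag{2}
$$

Represent a window by the function $q_r(t,s)$ that equals $1$ for $s\le r(t)$ and $0$ otherwise. Let $\mathcal Q$ be the weak\* closure of $\{q_r:r\in\mathcal R\}$ in $L^\infty(\mathbb R\times[0,r_2])$. This is the usual relaxation of a control problem (Warga, 1972), and $q(t,s)$ can be read as the probability that lag $s$ is active at time $t$.

The set $\mathcal Q$ is weak\* compact and metrizable. It is also convex. Indeed, use $r$ when the fractional part of $kt$ is less than $\theta$, and $r'$ otherwise. As $k\to\infty$, the resulting functions converge to $\theta q_r+(1-\theta)q_{r'}$.

**Definition 1.** A neutral mode $\psi$ is *hidden* if there is $q\in\mathcal Q$ such that, for almost every $t\in\mathbb R$,

$$
(\mathcal B_q^*\psi)(t):=B_1^\top\psi(t)+\int_0^{r_2}q(t+s,s)\,G(s)^\top\psi(t+s)\,ds=0. \tag{3}
$$

For $r_1=r_2$, the absence of hidden modes is the Hautus test on the imaginary axis. In general it has a dual form, expressed through the change in $\psi^\top x$ that an input $u\in L^1(\mathbb R;\mathbb R^p)$ guarantees:

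$$
W(\psi,u)=\int_{\mathbb R}\ \min_{\varrho\in[r_1,r_2]}\psi(t)^\top(\mathcal B_\varrho u)(t)\,dt. \tag{4}
$$

By Young's inequality,

$$
|W(\psi,u)-W(\tilde\psi,\tilde u)|\le\beta\big(\|\psi\|_\infty\|u-\tilde u\|_1+\|\psi-\tilde\psi\|_\infty\|\tilde u\|_1\big). \tag{5}
$$

**Proposition 1.** *A neutral mode $\psi$ is not hidden if and only if $W(\psi,u)>0$ for some $u\in C_c^\infty(\mathbb R;\mathbb R^p)$.*

*Proof.* The smallest minimizer in (4) is a measurable function of $t$. Fubini's theorem gives $\int\psi^\top\mathcal B_ru=\int(\mathcal B_{q_r}^*\psi)^\top u$, and shows that the affine map $q\mapsto\mathcal B_q^*\psi$ is weak\* continuous. Hence $\mathcal K=\{\mathcal B_q^*\psi:q\in\mathcal Q\}$ is convex and weak\* compact in $L^\infty$, and

$$
W(\psi,u)=\min_{\eta\in\mathcal K}\int\eta^\top u .
$$

By the Hahn–Banach theorem, $0\notin\mathcal K$ if and only if this minimum is positive for some $u\in L^1$. By (5), we may take $u\in C_c^\infty$. ∎

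## 3. Main results

**Theorem 1.** *Under Assumption 1, the following statements about (1) are equivalent.*

*(a) No neutral mode is hidden.*

*(b) There are $T>r_2$, pulses $u_1,\dots,u_J\in C_c^\infty((0,T-r_2);\mathbb R^p)$ and globally Lipschitz, positively homogeneous functions $\lambda_i:\mathbb R^n\to[0,\infty)$ such that the feedback*

$$
u(kT+t)=\sum_{i=1}^J\lambda_i(x(kT))\,u_i(t),\qquad 0\le t<T,\quad k=0,1,\dots \tag{6}
$$

*gives, with constants $C,\alpha>0$ independent of $x_0$, $w$ and $r\in\mathcal R$,*

$$
|x(t)|+|u(t)|\le Ce^{-\alpha t}|x_0|+C\int_0^te^{-\alpha(t-s)}|w(s)|\,ds. \tag{7}
$$

*(c) There are $C,\alpha>0$ such that, for $w=0$, every $x_0$ and every $r\in\mathcal R$, some input gives $|x(t)|+|u(t)|\le Ce^{-\alpha t}|x_0|$. This input may depend on the entire function $r$.*

*If $r_1>0$, they are also equivalent to the following.*

*(d) For $w=0$ and every $x_0$, some strategy gives $x(t)\to0$ and $u(t)\to0$ for every $r\in\mathcal R$.*

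*Proof.* The proof is given in Appendix B. ∎

We call (1) *robustly stabilizable* if (b) holds.

**Remark 2.** Estimate (7) implies $\|x\|_2+\|u\|_2\le C(|x_0|+\|w\|_2)$ uniformly over all windows. Thus the test also guarantees a finite $L^2$ gain.

**Remark 3.** Letting each pulse leave the window before the next sample is the act-and-wait idea of Insperger (2006). The Lyapunov matrix in the proof is the low-gain Gramian of Zhou, Lin & Duan (2009). Convex separation and homogeneous feedback were used for delay-free uncertain systems by Barmish (1985). The point of Theorem 1 is that, under Assumption 1, this restricted class of feedbacks already stabilizes every plant that satisfies (c).

### 3.1. The exact region for a constant kernel

Let $p=1$, $B_1=0$ and $G\equiv b\in\mathbb R^n$, so that

$$
\dot x(t)=Ax(t)+b\int_{t-r(t)}^tu(s)\,ds+w(t). \tag{8}
$$

Define

$$
\Theta(\ell)=\begin{cases}\pi+2\arccos\big(1-\sin(\ell/2)\big),&0<\ell\le\pi,\\[2pt] 2\pi,&\pi\le\ell<2\pi.\end{cases}
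$$

**Theorem 2.** *Let Assumption 1 hold, let $(A,b)$ be stabilizable, and let $r_1>0$.*

*(i) A neutral mode $\psi$ of (8) is hidden if and only if $f=b^\top\psi$ satisfies*

$$
\max_{\pm}\ \sup_{a\in\mathbb R}\int_a^{a+r_1}f_\pm\ \le\ \min_{\pm}\ \inf_{c\in\mathbb R}\int_c^{c+r_2}f_\pm . \tag{9}
$$

*In that case it is hidden by an ordinary window $r\in\mathcal R$.*

*(ii) If $A$ has no nonzero imaginary eigenvalue, then (8) is robustly stabilizable. Otherwise let $\omega>0$ be the largest number such that $i\omega$ is an eigenvalue, and suppose that $\omega r_1<2\pi$. Then (8) is robustly stabilizable if and only if*

$$
\omega r_2<\Theta(\omega r_1). \tag{10}
$$

*Proof.* Each frequency component of $\psi$ is an eigenvector of $A^\top$ times an exponential. Stabilizability therefore gives $f\not\equiv0$.

*(i)* Suppose that (9) holds, and choose $h$ between its two sides. Then $h>0$. Put $F_\pm(\tau)=\int_0^\tau f_\pm$, and note that $F_\pm(\tau)\to\infty$ as $\tau\to\infty$. Where $\pm f(\tau)>0$, let $r(\tau)$ be the smallest number in $[r_1,r_2]$ with

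$$
F_\pm(\tau)-F_\pm(\tau-r(\tau))=h. \tag{11}
$$

It exists by (9) and continuity. At the zeros of $f$, set $r=r_1$. This defines a measurable window, for which

$$
(\mathcal B_{q_r}^*\psi)(t)=\int_{I_t}f_+-\int_{I_t}f_-,\qquad I_t=\{\tau\ge t:\ \tau-r(\tau)\le t\}.
$$

Let $\tau\ge t$ and $f(\tau)>0$. By (11) and the monotonicity of $F_+$, we have $\tau\in I_t$ if $F_+(\tau)<F_+(t)+h$, and $\tau\notin I_t$ if $F_+(\tau)>F_+(t)+h$. The integral of $f_+$ over a level set of $F_+$ is zero. Hence $\int_{I_t}f_+=h$. In the same way $\int_{I_t}f_-=h$, so (3) holds.

Conversely, suppose that (9) fails. Replacing $\psi$ by $-\psi$ if necessary, we find $a$ and $c$ such that

$$
\int_a^{a+r_1}f_+>\int_c^{c+r_2}f_+\qquad\text{or}\qquad\int_a^{a+r_1}f_+>\int_c^{c+r_2}f_- .
$$

By recurrence we may take $c>a$. Let $P=[a,c]\cap\{f>0\}$. In the first case take

$$
U=\mathbf 1_P,\qquad \phi=f_+\big(\mathbf 1_{[a,c]}-\mathbf 1_{[a+r_1,c+r_2]}\big).
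$$

In the second case take

$$
U=\mathbf 1_P+\mathbf 1_{(c,\infty)},\qquad \phi=f_+\mathbf 1_{[a,a+r_1)}-f_-\mathbf 1_{(c,c+r_2]} .
$$

In both cases $\int\phi>0$. We check that $f(t)\big(U(t)-U(t-\varrho)\big)\ge\phi(t)$ for all $\varrho\in[r_1,r_2]$.

- In the first case, $0\le U(t-\varrho)\le\mathbf 1_{[a+r_1,c+r_2]}(t)$. Also $U(t)=\mathbf 1_{[a,c]}(t)$ where $f>0$, and $U(t)=0$ where $f<0$.
- In the second case, $\mathbf 1_{(c+r_2,\infty)}(t)\le U(t-\varrho)\le\mathbf 1_{[a+r_1,\infty)}(t)$. Also $U(t)=\mathbf 1_{[a,\infty)}(t)$ where $f>0$, and $U(t)=\mathbf 1_{(c,\infty)}(t)$ where $f<0$.

The inequality follows, and Lemma 1 in Appendix A shows that $\psi$ is not hidden.

*(ii)* If there is no nonzero imaginary eigenvalue, every $f$ is a nonzero constant and (9) fails. Otherwise rescale time so that $\omega=1$. For $0\le\ell\le2\pi$ let $H_\pm(\ell)=\int_{-\ell/2}^{\ell/2}(\cos t)_\pm\,dt$. Then

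$$
H_+(\ell)=2\sin\frac{\min\{\ell,\pi\}}2,\qquad H_-(\ell)=2-2\sin\frac{\max\{\ell,\pi\}}2 .
$$

Consequently $H_-(\ell)<H_+(r_1)$ if and only if $\ell<\Theta(r_1)$.

Suppose that $r_2\ge\Theta(r_1)$. By stabilizability, some neutral mode has $f(t)=\cos t$. The integral of $(\cos t)_+$ over an interval of given length at most $2\pi$ is largest when the interval is centred at $0$, and smallest when it is centred at $\pi$. The function $(\cos t)_-$ is a translate of $(\cos t)_+$. Thus the left side of (9) equals $H_+(r_1)$, and the right side is at least $H_-(\Theta(r_1))=H_+(r_1)$. This mode is hidden.

Suppose that $r_2<\Theta(r_1)$, and let $\psi$ be any neutral mode. Normalize it so that $\sup f=\|f\|_\infty=1$. We use the inequality of Duffin & Schaeffer (1937): an entire function of exponential type at most $1$ that is real and bounded by $1$ in modulus on $\mathbb R$ satisfies $f'^2+f^2\le1$ there. It follows that $\arccos f$ is $1$-Lipschitz. Given $\eta>0$, choose $t_0$ with $\arccos f(t_0)<\eta$. Then $f(t_0+t)\ge\cos t-\eta$ for $|t|\le\pi$, so

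$$
\int_{t_0-r_1/2}^{t_0+r_1/2}f_+\ge H_+(r_1)-\eta r_1,\qquad
\int_{t_0-r_2/2}^{t_0+r_2/2}f_-\le H_-(r_2)+\eta r_2 .
$$

For small $\eta$ these bounds violate (9). No mode is hidden, and Theorem 1 completes the proof. ∎

**Remark 4.** For $\omega r_1\le\pi\le\omega r_2\le2\pi$, condition (10) takes the symmetric form

$$
\sin\frac{\omega r_1}{2}+\sin\frac{\omega r_2}{2}>1.
$$

It does not involve the order of the plant, its lower frequencies or its Jordan structure. For $\omega r_1\ge2\pi$, part (i) remains an exact criterion, but we do not claim a closed form.

### 3.2. Decreasing kernels

The finite bound in Theorem 2 disappears as soon as the kernel decays on $[0,r_1]$, however slightly. This is a counterpart, for unknown time-varying windows, of the theorem of Pólya (1918) on the zeros of Fourier transforms of monotone functions.

**Theorem 3.** *Let Assumption 1 hold, $r_1>0$, $B_1=0$ and $G(s)=g(s)B$, with $(A,B)$ stabilizable. Suppose that $g:[0,r_2]\to[0,\infty)$ is continuous and nonincreasing, with $g(r_1)<g(0)$. Then (1) is robustly stabilizable, whatever the value of $r_2\ge r_1$.*

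*Proof.* Let $\psi$ be a neutral mode, and choose a column $b$ of $B$ such that $f=b^\top\psi\not\equiv0$. We use only this input channel. If $f$ does not change sign, any nonzero pulse of the same sign as $f$ gives $W>0$.

Suppose that $f$ changes sign at $t_0$. Let $\mu$ and $\Delta_\varrho$ be as in Appendix A, and take $U=\mathbf 1_{[0,\tau]}\operatorname{sgn}f$ with $\tau>r_1$. For $t\in[0,\tau]$ and any $s$, we have $f(t)\big(U(t)-U(t-s)\big)\ge0$. If moreover $t\ge r_1$, $0<s<r_1$ and $f(t)f(t-s)<0$, this quantity equals $2|f(t)|$. Therefore $f\Delta_\varrho U\ge\phi$ for every $\varrho\in[r_1,r_2]$, where

$$
\phi(t)=\frac{2\cdot\mathbf 1_{[r_1,\tau]}(t)}{\|f\|_\infty}\int_{(0,r_1)}\big(f(t)f(t-s)\big)_-\,d\mu(s)\;-\;g(0)\|f\|_\infty\mathbf 1_{(\tau,\tau+r_2]}(t).
$$

The restriction of $\mu$ to $(0,r_1)$ is nonzero and has no atoms. Since $f$ has countably many zeros, $f(t_0-s)\ne0$ for $\mu$-almost every $s\in(0,r_1)$. For such $s$, the product $f(t)f(t-s)$ is negative somewhere near $t_0$. Recurrence then gives

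$$
\int_{r_1}^\infty\big(f(t)f(t-s)\big)_-\,dt=\infty .
$$

By monotone convergence, $\int\phi>0$ for large $\tau$. Lemma 1 shows that $\psi$ is not hidden, and Theorem 1 applies. ∎

## 4. Examples

### 4.1. An oscillator that no static gain stabilizes

Consider

$$
\ddot y(t)+y(t)=v(t),\qquad v(t)=\int_{t-r(t)}^tu(s)\,ds. \tag{12}
$$

Every constant window in $(0,2\pi)$ passes the Hautus test. Table 1 shows the smaller bounds that time variation imposes.

| $r_1$ | $\to0$ | $\pi/6$ | $\pi/3$ | $\pi/2$ | $2\pi/3$ | $\pi$ |
|---|---|---|---|---|---|---|
| $\Theta(r_1)/\pi$ | $\to1$ | $1.47$ | $5/3$ | $1.81$ | $1.91$ | $2$ |

**Table 1:** Thresholds for $r_2$ given by Theorem 2 (decimals are rounded).

In particular, for $r_2\le\pi$ the plant is robustly stabilizable for every $r_1\in(0,r_2]$. Static gains do not achieve this. A related gap between linear and nonlinear feedback, for delay-free quadratic stabilization, is due to Petersen (1985).

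**Proposition 2.** *For each $r_2>0$ there is $r_*>0$ with the following property. If $0<r_1<r_*$, then for every gain $u=k_1y+k_2\dot y$ there is a window for which the closed loop (12) is not asymptotically stable.*

*Proof.* Assume $r_1\le r_2/2$. We first show that the gains which stabilize all constant windows $\varrho\in[r_2/2,r_2]$ form a bounded set. The nonzero characteristic roots are the nonzero solutions of

$$
s(s^2+1)=(k_1+k_2s)(1-e^{-s\varrho}). \tag{13}
$$

Let $\nu_0=\max\{2,4\pi/r_2\}$. If $2k_2=1-\nu^2$ with $\nu\ge\nu_0$, then $|k_1+k_2s-s(s^2+1)|=|k_1+k_2s|$ at $s=i\nu$. Since $e^{-i\nu\varrho}$ covers the unit circle, (13) holds for some $\varrho\in[r_2/2,r_2]$. Thus the gains in question satisfy $2k_2>1-\nu_0^2$.

Suppose that $R=\max\{|k_1|^{1/3},|k_2|^{1/2}\}\to\infty$ along a sequence of these gains. Put $s=R\zeta$ and $\varrho=r_2$ in (13), and divide by $R^3$. Along a subsequence, the equation converges locally uniformly on $\operatorname{Re}\zeta>0$ to $\zeta^3=a_1+a_2\zeta$, with $a_2\ge0$ and $(a_1,a_2)\ne0$. The roots of this cubic sum to zero, their squares sum to $2a_2\ge0$, and they are not all zero. Hence one of them has positive real part, and Hurwitz's theorem gives a contradiction.

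It remains to treat $(k_1,k_2)=k(\cos\varphi,\sin\varphi)$ with $0<k\le k_0(r_2)$, since $k=0$ is not stabilizing. All constants below depend only on $r_2$. For $z=e^{it}(y+i\dot y)$ we have

$$
|\dot z|=|v|,\qquad |u|\le k|z|,\qquad \tfrac{d}{dt}|z|^2=2\dot yv .
$$

Evaluated on a free oscillation of unit amplitude with window $\varrho\in(0,\pi)$, the quantity $2\dot yv$ is periodic with maximum

$$
2k\sin(\varrho/2)\big(1+\sin(\varphi-\varrho/2)\big).
$$

Fix two distinct numbers in $(0,\min\{r_2,\pi\})$, and take $r_1$ below both. For every $\varphi$, one of them, called $\varrho$, makes this maximum at least $c_0k$, where $c_0>0$ is independent of $\varphi$.

We build the window in cycles. At the start $t_0$ of a cycle, normalize $|z(t_0)|=1$ and assume $|z|\le2$ on $[t_0-r_1,t_0]$. Choose $t_1\in[t_0+r_2,t_0+r_2+2\pi]$ at which the free oscillation $z\equiv z(t_0)$ attains the above maximum. Set $r=r_1$ on $[t_0,t_1)$ and $r=\varrho$ on $[t_1,t_1+\eta)$.

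As long as $|z|\le2$, we have $|\dot z|\le2kr(t)$. For small $r_1$ and $\eta$ it follows that $|z-z(t_0)|\le C(r_1+\eta)<1$ throughout the cycle. Hence $2\dot yv\ge-Ckr_1$ before $t_1$, and $2\dot yv\ge k\big(c_0-C(r_1+\eta)\big)$ after $t_1$. Therefore

$$
|z(t_1+\eta)|^2\ge1+k\big(c_0\eta-C\eta(r_1+\eta)-Cr_1\big).
$$

Choose $\eta$ small, and then $r_*$ small, so that the right side exceeds $1$. The assumption on the history then holds at the start of the next cycle. Starting from a free oscillation, we obtain a solution that does not tend to zero. ∎

For these intervals, no refinement of the Krasovskii functional can produce a stabilizing gain $u=Kx$. The feedback (6) succeeds whenever $r_2\le\pi$.

### 4.2. Plants with an exponentially unstable pole

The next result shows that Assumption 1 describes exactly the matrices $A$ for which (b) and (c) are equivalent for all kernels and intervals.

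**Proposition 3.** *Let $A$ have an eigenvalue $\lambda$ with $a=\operatorname{Re}\lambda>0$. There are $0<r_1<r_2$ and a kernel $G$, with $p=n$ and $B_1=0$, such that statement (c) of Theorem 1 holds but, for some $x_0$, no strategy keeps $x$ and $u$ bounded uniformly in $t$ and $r$.*

*Proof.* Choose $\delta>0$ with $|e^{-At}-I|\le1/2$ on $[0,3\delta]$. For $L>\delta$, let $G=\mathbf 1_{[L,L+2\delta]}I$, $r_1=L+\delta$ and $r_2=L+2\delta$.

The input $u=\mathbf 1_{[0,\delta]}\eta$, with $\eta\in\mathbb R^n$, gives $(\mathcal B_ru)(L+t)=m(t)\eta$. Here $0\le m\le\delta$, $m$ is supported in $[0,3\delta]$, and $\int m\ge\delta^2$. Thus $M=\int e^{-At}m(t)\,dt$ satisfies $|M^{-1}|\le2/\delta^2$. The choice $\eta=-M^{-1}e^{AL}x_0$ gives $x(t)=0$ for $t\ge L+3\delta$, which proves (c).

Let $\xi^\top A=\lambda\xi^\top$ and $\xi^\top x_0\ne0$, and suppose that a uniformly bounded strategy exists. Use the windows $r=r_1+\delta\theta$ with $\theta(t)\in\{0,1\}$. Then $\zeta=\xi^\top x$ satisfies

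$$
\dot\zeta(t)=\lambda\zeta(t)+v(t)+\theta(t)v(t-\delta),\qquad v(t)=\int_L^{L+\delta}\xi^\top u(t-s)\,ds .
$$

Let $D=\sup_{\theta,t}\int_t^{t+\delta}|v|$, which is finite. Since $\zeta$ is bounded, integrating backward from infinity gives

$$
|\zeta(t)|\le\frac{2D}{1-e^{-a\delta}}. \tag{14}
$$

In particular $D>0$. Choose $\theta$ and $t_0$ with $\int_{t_0-\delta}^{t_0}|v|>D/2$. On $[t_0,t_0+\delta]$, let $\chi$ be the real or the imaginary part of $e^{\lambda(t_0+L-t)}v(t-\delta)$, whichever has the larger $L^1$ norm. Define $\theta^\pm=\mathbf 1_{\{\pm\chi>0\}}$ on this interval, and $\theta^\pm=\theta$ elsewhere.

The inputs for $\theta$, $\theta^+$ and $\theta^-$ agree up to $t_0$, so the corresponding functions $v$ agree up to $t_0+L$. Consequently

$$
|\zeta^+(t_0+L)-\zeta^-(t_0+L)|\ge\|\chi\|_1\ge e^{a(L-\delta)}D/4 .
$$

This contradicts (14) if $L$ was chosen so that $e^{a(L-\delta)}(1-e^{-a\delta})>16$. ∎

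## 5. Conclusion

For plants without state delay or exponentially unstable poles, hidden neutral modes are the only obstruction to uniform exponential stabilization through an unknown measurable window. The test gives an exact region for the constant kernel with one input, and no bound on the window for the decreasing kernels of Theorem 3. We have not determined the region reachable by linear dynamic controllers, nor the exact limits for exponentially unstable plants. Proposition 3 shows that the latter depend on what the controller knows about the future of the window.

## Appendix A. Auxiliary lemmas

Let $g:[0,r_2]\to[0,\infty)$ be continuous and nonincreasing. Let $\mu$ be the measure $-dg$ plus an atom of mass $g(r_2)$ at $r_2$, so that $g(s)=\mu([s,r_2])$. Define

$$
\Delta_\varrho U(t)=\int\big[U(t)-U(t-\min\{s,\varrho\})\big]\,d\mu(s).
$$

For smooth $U$, Fubini's theorem gives $\Delta_\varrho U(t)=\int_0^\varrho g(s)U'(t-s)\,ds$. For $g\equiv1$ we have $\Delta_\varrho U(t)=U(t)-U(t-\varrho)$.

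**Lemma 1.** *Let $B_1=0$ and $G=gB$. Let $\psi$ be a neutral mode and $f=b^\top\psi$, where $b$ is a column of $B$. Let $U$ be a bounded Borel function that is constant near $-\infty$ and near $+\infty$. Suppose that a compactly supported $\phi\in L^1$ satisfies $\int\phi>0$ and $f\Delta_\varrho U\ge\phi$ for all $\varrho\in[r_1,r_2]$. Then $\psi$ is not hidden.*

*Proof.* Let $\chi_\eta$ be a smooth probability density supported in $[-\eta,\eta]$, with $\eta\le1$. Apply $u=(\chi_\eta*U)'\in C_c^\infty$ in the channel of $b$. Since $f$ is Lipschitz and $\Delta_\varrho U$ is uniformly bounded,

$$
\psi(t)^\top(\mathcal B_\varrho u)(t)=\int\chi_\eta(s)f(t)\,\Delta_\varrho U(t-s)\,ds\ge(\chi_\eta*\phi)(t)-C\eta .
$$

The left side and $\chi_\eta*\phi$ both vanish outside a compact interval that does not depend on $\eta$ or $\varrho$. Thus $W(\psi,u)\ge\int\phi-C\eta$, which is positive for small $\eta$. Apply Proposition 1. ∎

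**Lemma 2.** *Let $A=S+N$, where $S^\top=-S$, $N$ is nilpotent and $SN=NS$. For $T>0$, put $\Phi=e^{AT}$ and*

$$
Q=\sum_{k\ge0}e^{-\varepsilon k}\,\Phi^{-k}(\Phi^{-k})^\top .
$$

*Then $\Phi Q\Phi^\top=\Phi\Phi^\top+e^{-\varepsilon}Q$. Moreover, there is $c>0$ such that for all sufficiently small $\varepsilon>0$ and all $\xi$,*

$$
\varepsilon\,\xi^\top Q\xi\ge c\big(|\xi|^2+\varepsilon^{-2}|N^\top\xi|^2\big). \tag{A.1}
$$

*Proof.* The identity follows by shifting the index of summation. Since $e^{-A^\top t}=e^{St}e^{-N^\top t}$ and $e^{St}$ is orthogonal,

$$
\varepsilon\,\xi^\top Q\xi=\varepsilon\sum_{k\ge0}e^{-\varepsilon k}|P(\varepsilon k)|^2,\qquad P(s)=e^{-N^\top Ts/\varepsilon}\xi .
$$

On the finite-dimensional space of vector polynomials of degree less than $n$, these Riemann sums are quadratic forms that converge to the positive definite form $\int_0^\infty e^{-s}|P(s)|^2ds$. For small $\varepsilon$ they therefore dominate a fixed positive multiple of $|P(0)|^2+|P'(0)|^2$. This gives (A.1). ∎

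## Appendix B. Proof of Theorem 1

Clearly (b) implies (c) and (d).

**(a) implies (b).** In real Jordan coordinates, $A$ is the direct sum of a Hurwitz block and a block $S+N$ as in Lemma 2. Neutral modes vanish on the Hurwitz block. It suffices to prove (7) for the other block, using feedback from its state alone. The state of the Hurwitz block then satisfies (7), with a smaller $\alpha$, by variation of constants. We therefore assume $A=S+N$. The neutral modes are then $e^{St}\xi$ with $0\ne\xi\in E:=\ker N^\top$.

*Step 1: the pulses.* For each neutral mode $\psi$, Proposition 1 gives $u\in C_c^\infty$ with $W(\psi,u)>0$. Since $W(\psi,u(\cdot-\tau))=W(\psi(\cdot+\tau),u)$, recurrence and (5) allow us to move the support of $u$ into $(0,\infty)$. By (5) and the compactness of the unit sphere of $E$, there are finitely many such pulses $u_1,\dots,u_J$ with $\max_iW(\psi,u_i)>0$ for every neutral mode. Choose $T$ so that their supports lie in $(0,T-r_2)$. Put $\Phi=e^{AT}$ and

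$$
\mathcal D_i=\Big\{\int_0^Te^{A(T-t)}(\mathcal B_ru_i)(t)\,dt:\ r\in\mathcal R\Big\},
$$

$$
\gamma_i(\xi)=\Big(\inf_{d\in\mathcal D_i}(-\xi^\top d)\Big)_+,\qquad \sigma(\xi)=\sum_{i=1}^J\gamma_i(\xi)^2 .
$$

The sets $\mathcal D_i$ are bounded, so each $\gamma_i$ is globally Lipschitz and positively homogeneous. For $0\ne\xi\in E$, the function $\psi(t)=-e^{A^\top(T-t)}\xi$ is a neutral mode, and $\gamma_i(\xi)=W(\psi,u_i)_+$. Hence $\sigma>0$ on $E\setminus\{0\}$. Fix $\kappa>0$ such that $\kappa\sigma(\xi)>|\Phi^\top\xi|^2$ on the unit sphere of $E$.

*Step 2: the Lyapunov matrix.* The unit vectors with $|\Phi^\top\xi|^2\ge\kappa\sigma(\xi)$ form a compact set disjoint from $E$. On this set $|N^\top\xi|$ is bounded away from zero. Also, (A.1) gives $|Q^{-1}|\le\varepsilon/c$. By (A.1) and homogeneity we can therefore fix $\varepsilon\in(0,1]$ such that

$$
|\Phi^\top\xi|^2-\kappa\sigma(\xi)\le\frac\varepsilon4\,\xi^\top Q\xi\quad\text{for all }\xi\in\mathbb R^n, \tag{B.1}
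$$

$$
\kappa J\,d^\top Q^{-1}d\le1\quad\text{for all }d\in\textstyle\bigcup_i\mathcal D_i. \tag{B.2}
$$

*Step 3: contraction.* Use (6) with

$$
\lambda_i(x)=\kappa\,\gamma_i(Q^{-1}\Phi x),
$$

and write $\|x\|^2=x^\top Q^{-1}x$. Let $w=0$, $x=x(kT)\ne0$, $\xi=Q^{-1}\Phi x$ and $V=\xi^\top Q\xi=\|\Phi x\|^2$. Earlier pulses have left the window, so the next sample is $x^+=\Phi x+\sum_i\lambda_i(x)d_i$ for some $d_i\in\mathcal D_i$. By the definition of $\gamma_i$, the Cauchy–Schwarz inequality and (B.2),

$$
\|x^+\|^2\le V-2\kappa\sigma(\xi)+\kappa^2\sigma(\xi)\sum_i\|d_i\|^2\le V-\kappa\sigma(\xi).
$$

By the Cauchy–Schwarz inequality and Lemma 2,

$$
V^2=(\xi^\top\Phi x)^2\le\big(\xi^\top\Phi Q\Phi^\top\xi\big)\|x\|^2=\big(e^{-\varepsilon}V+|\Phi^\top\xi|^2\big)\|x\|^2 .
$$

Combining these bounds, and using the inequality of arithmetic and geometric means with (B.1), we get

$$
\frac{\|x^+\|^2}{\|x\|^2}\le\Big(1-\frac{\kappa\sigma(\xi)}V\Big)\Big(e^{-\varepsilon}+\frac{|\Phi^\top\xi|^2}V\Big)\le\rho^2,\qquad \rho=\frac{1+e^{-\varepsilon}+\varepsilon/4}{2}<1 .
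$$

With a disturbance, this becomes

$$
\|x((k+1)T)\|\le\rho\|x(kT)\|+C\int_{kT}^{(k+1)T}|w| .
$$

For $kT\le t<(k+1)T$ we also have $|x(t)|+|u(t)|\le C|x(kT)|+C\int_{kT}^t|w|$. Iteration gives (7).

**(c) implies (a).** Suppose that $\psi$ is hidden by $q$, and choose windows $r^{(k)}$ with $q_{r^{(k)}}\to q$ weak\*. Let $u^{(k)}$ be the inputs provided by (c) for $x_0=\psi(0)\ne0$. By (2),

$$
\int\psi^\top\mathcal B_{r^{(k)}}u^{(k)}\,dt=-|\psi(0)|^2 . \tag{B.3}
$$

Since $|u^{(k)}(t)|\le Ce^{-\alpha t}$, a subsequence converges weak\* in $L^\infty$ to some $u$ with the same bound. In particular $\int\psi^\top B_1(u^{(k)}-u)\to0$.

For fixed $t$, the functions $\varrho\mapsto\int_0^\varrho G(s)(u^{(k)}-u)(t-s)\,ds$ are equicontinuous and tend to zero pointwise, hence uniformly. They vanish for $t<0$ and are bounded by $Ce^{-\alpha t}$. By dominated convergence, $\int\psi^\top\mathcal B_{r^{(k)}}(u^{(k)}-u)\to0$. Finally,

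$$
\int\psi^\top\mathcal B_{r^{(k)}}u\ \longrightarrow\ \int(\mathcal B_q^*\psi)^\top u=0 .
$$

This contradicts (B.3).

**(d) implies (a) when $r_1>0$.** Suppose that $\psi$ is hidden. Then $W(\psi,u)\le0$ for every $u\in L^1$, by Proposition 1 and (5). Take $x_0=-\psi(0)$ and any strategy. Let $r(t)$ be the smallest minimizer over $[r_1,r_2]$ of

$$
\varrho\mapsto\psi(t)^\top\int_{r_1}^{\varrho}G(s)u(t-s)\,ds .
$$

This expression involves $u$ only up to time $t-r_1$. The rule and the strategy therefore determine $r$ and $u$ successively on the intervals $[kr_1,(k+1)r_1)$. The resulting window attains the minimum in (4) at each time. Applying (2), and (4) to the truncated input, we obtain for every $\tau>0$

$$
\psi(\tau)^\top x(\tau)\le-|\psi(0)|^2+W\big(\psi,u\mathbf 1_{[0,\tau]}\big)+\beta\|\psi\|_\infty\int_{\tau-r_2}^\tau|u| .
$$

The last term bounds the part of (4) that lies after time $\tau$, and the middle term is nonpositive. Hence $x$ and $u$ cannot both tend to zero, and (d) fails. ∎
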